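\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\ep}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{A Third-Order Power Bound for GMM\\ and the Optimal Finite Sample Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive a sharp bound, accurate to $o(n^{-1})$, on the local power of \textit{all} tests of a scalar parameter in an over-identified moment condition model. The bound gives the number of observations wasted by any smooth efficient test as a sum of two squares, one due to the estimator and one due to the standard error. We evaluate it for the conventional, Windmeijer, and doubly corrected standard errors, and give a closed-form correction that attains the bound where power is about one half. The Bartlett-corrected empirical likelihood ratio test attains it too. Both tests are valid conditionally on the over-identifying residuals, and among such tests they are optimal at every local distance from the null. One vector $\gamma$ of population moments decides whether this optimality is compatible with robustness to misspecification. If $\gamma=0$, the doubly corrected standard error is optimal. If $\gamma\neq0$, every test that keeps an asymptotic refinement under local misspecification pays an explicit price in power, and no efficient test is both robust and conditionally valid.
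\end{abstract}

\section{Introduction}

A researcher who uses the efficient generalized method of moments (GMM) of Hansen (1982) has to choose a standard error. The conventional one is often too small. Windmeijer (2005) corrected it for the estimated parameter in the weight matrix. Hwang, Kang, and Lee (2022; HKL, hereinafter) added a second correction, for the nonzero sample moments, and found that the result is the misspecification-robust standard error. This suggests that the best finite sample correction and robustness to misspecification may be the same thing.

However, the arguments for these corrections do not rank them. As HKL point out, each formula keeps some terms of a stochastic expansion and drops others of the same order. Size does not rank them either, because a refined critical value gives each two-sided $t$ test the size $\alpha+o(n^{-1})$. What remains is power, and the powers agree until the term of order $n^{-1}$, the third order. To say which correction is right, one needs to know how much power is attainable at that order.

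We find this bound. Every smooth efficient statistic has two coefficients, a matrix $A$ determined by the estimator and a vector $b$ determined by the standard error. Consider alternatives $t$ standard errors from the null, and let $z$ be the normal critical value. Theorem \ref{bound} shows that the largest uniform gain in power that any test can achieve over the given one is worth exactly
\[
2\|A\|^{2}+\left\|zb+\tfrac12\{t\coth(tz)-z\}\kappa\right\|^{2}
\]
observations, where $\kappa$ is a curvature vector of the model. The competing tests are arbitrary functions of the data, and the distribution of the data is an infinite-dimensional nuisance parameter.

Theorem \ref{table} computes $A$ and $b$ for the tests in use. The empirical likelihood (EL) ratio has $A=0$ and $b=0$, and so does a closed-form correction of the GMM $t$ statistic. For iterated GMM with linear and unskewed moments, the Windmeijer correction has $b=0$. The double correction always has $b=\gamma$, where in a linear model $\gamma$ is a covariance between the Jacobian and the influence function.

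Theorems \ref{classes} and \ref{imposs} settle the relation between correction and robustness. The choice $b=0$ makes the test valid conditionally on the over-identifying residuals. The choice $b=\gamma$ keeps its size accurate under local misspecification. We find the power bound in each of these two classes of tests. The classes have an efficient test in common if and only if $\gamma=0$.

Third-order theory for tests is well developed in parametric models; see Efron (1975), Pfanzagl and Wefelmeyer (1978), Kumon and Amari (1983), and Amari (1985). The form of our loss, including the hyperbolic factor, is the one Kumon and Amari found in curved exponential families. We use the idea of Bickel, Chibisov, and van Zwet (1981) that a loss of order $n^{-1}$ can be read from an expansion of order $n^{-1/2}$. Conditioning on residuals follows Efron and Hinkley (1978), and counting losses in observations follows Hodges and Lehmann (1970). Rothenberg (1988) approximates the power of regression tests with robust standard errors.

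For moment condition models, Newey and Smith (2004) show that bias-corrected EL is higher-order efficient relative to other bias-corrected estimators. Kitamura (2001) proves large deviation optimality of the EL specification test. Bravo (2003) compares second-order power within the Cressie--Read family, and Chen and Cui (2007) establish Bartlett correctability. Moreira, Ridder, and Sharifvaghefi (2026) study power losses of first-order optimal tests in instrumental variable (IV) regression. Under misspecification, Hall and Inoue (2003), Lee (2014), and Hansen and Lee (2021) develop inference, and Kang (2026) studies first-order efficiency. We know of no earlier third-order bound over all tests in an over-identified moment condition model, and of no earlier calculation of the power that robustness costs in it.

Our results concern i.i.d.\ data, a fixed number of moments, and strong identification. Section \ref{review} reviews the two corrections. Section \ref{sbound} gives the power bound, and Section \ref{sopt} the optimal correction. Section \ref{srob} treats conditional validity and robustness. Section \ref{sex} works out two examples. The Appendix contains the proofs.

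\section{The Windmeijer Correction and the Double Correction}\label{review}

Let $X_{1},\dots,X_{n}$ be i.i.d.\ with distribution $P$, and let $g(x,\theta)$ be a $q\times1$ moment function of a $k\times1$ parameter, $q>k$. We call $P$ \textit{correctly specified} if $E_{P}[g(X,\theta)]=0$ for some $\theta=\theta(P)$. The hypothesis is $\beta=\beta_{0}$, where $\beta=\iota'\theta$ for a fixed $\iota\neq0$. The analysis is local to a null distribution $P_{0}$ with parameter $\theta_{0}$, and all parameters and estimators are taken in a small ball around $\theta_{0}$.

Let $g_{n}(\theta)$, $G_{n}(\theta)$, and $\Omega_{n}(\theta)$ be the sample means of $g$, $\partial g=\partial g/\partial\theta'$, and $gg'$. The one-step estimator $\hat\theta_{1}$ uses the inverse of $n^{-1}\sum_{i}W(X_{i})$ as its weight matrix. The efficient estimator $\hat\theta$ solves the first-order condition (FOC)
\begin{equation}\label{foc}
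G_{n}(\hat\theta)'\hat\lambda=0,\qquad g_{n}(\hat\theta)=\Omega_{n}(\check\theta)\hat\lambda,
\end{equation}
with $\check\theta=\hat\theta_{1}$ for two-step GMM and $\check\theta=\hat\theta$ for iterated GMM. Write $G_{n}=G_{n}(\hat\theta)$, $\Omega_{n}=\Omega_{n}(\check\theta)$, $g_{i}=g(X_{i},\hat\theta)$, and $G_{i}=\partial g(X_{i},\hat\theta)$.

The conventional variance estimator is $\widetilde V=(G_{n}'\Omega_{n}^{-1}G_{n})^{-1}$. Apart from terms of second order in $\widehat D$, the Windmeijer correction is
\[
\widehat V_{w}=\widetilde V+\widehat D\widetilde V+\widetilde V\widehat D',\qquad
\widehat D[.,j]=\widetilde VG_{n}'\Omega_{n}^{-1}\frac{\partial\Omega_{n}(\check\theta)}{\partial\theta_{j}}\hat\lambda .
\]
The doubly corrected $\widehat V_{dc}$ is the delta-method variance of $\hat\theta$ as a function of sample moments, computed without imposing the moment condition. For linear iterated GMM it is the sample second moment of $(I-\widehat D)^{-1}\widetilde Vr_{i}$, where
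\begin{equation}\label{ri}
r_{i}=G_{n}'\Omega_{n}^{-1}g_{i}+G_{i}'\hat\lambda-G_{n}'\Omega_{n}^{-1}g_{i}g_{i}'\hat\lambda .
\end{equation}
Each variance estimator $\widehat V$ gives a $t$ statistic $\sqrt n(\hat\beta-\beta_{0})/(\iota'\widehat V\iota)^{1/2}$.

To compare them we split the moments. At a correctly specified $P$ let $G=E[\partial g]$, $\Omega=E[gg']$, $V=(G'\Omega^{-1}G)^{-1}$, $\sigma^{2}=\iota'V\iota$, and $e=V\iota/\sigma$. Choose a $q\times(q-k)$ matrix $N$ with $N'G=0$ and $N'\Omega N=I$, and put
\[
\Psi=-VG'\Omega^{-1}g,\qquad u=\iota'\Psi/\sigma,\qquad w=N'g .
\]
Thus $u$ is the standardized efficient influence function and $w$ collects the over-identifying moments. They are orthonormal. When we differentiate them in $\theta$, the matrices are held fixed. A dot denotes the derivative in the direction $e$. Define
\begin{gather*}
c=E[u\dot w],\qquad d=E[\dot uw],\qquad s=E[u^{2}w],\qquad h=E[\ddot w],\\
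\gamma=c+h/2,\qquad \kappa=s+2\gamma,\qquad M_{1}=E[\dot ww'],\qquad M_{2}=E[uww'] .
\end{gather*}
In a linear model $h=0$. Matrix norms are Frobenius norms, and $\sym M=(M+M')/2$.

\section{Power Bound}\label{sbound}

Let $m(x)$ be a basis of the polynomials up to some fixed degree, modulo those that are $P_{0}$-a.s.\ constant. The degree may be raised whenever convenient. Let $m_{n}$ be the sample mean of $m$ and $\mu(P)=E_{P}[m(X)]$.

\begin{assumption}\
\begin{enumerate}
\item[(i)] $g(x,\theta)$ and $W(x)$ are polynomials in $x$, and the coefficients of $g$ are $C^{\infty}$ in $\theta$.
\item[(ii)] At $P_{0}$, $G$ has full column rank, and $\Omega$ and $E[W(X)]$ are positive definite.
\item[(iii)] Under $P_{0}$, $X$ has moments of all orders.
\item[(iv)] For every degree, $\limsup_{\|v\|\to\infty}|E_{P_{0}}\exp(iv'm(X))|<1$.
\end{enumerate}
\end{assumption}

Since $X$ may be any finite transformation of the raw data, (i) covers linear GMM as well as nonlinear covariance structures and polynomial panel moments. Condition (iv) is Cram\'er's condition. It holds if $X$ has a density, and it excludes discrete variables. Assumption 1 is maintained throughout.

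We say that $P$ is \textit{near} $P_{0}$ if $dP/dP_{0}$ is bounded, bounded away from zero, and close to one in $L^{2}(P_{0})$. A sequence $P_{n}$ is \textit{local} if, for some $C$,
\[
C^{-1}\le dP_{n}/dP_{0}\le C,\qquad \zeta_{n}=\|dP_{n}/dP_{0}-1\|_{L^{2}(P_{0})}=O(n^{-2/5}).
\]
A correctly specified local sequence is a \textit{null sequence} if $\beta(P_{n})=\beta_{0}$. It is a \textit{$t$-alternative} if $\sqrt n|\beta(P_{n})-\beta_{0}|/\sigma\to t>0$. A test is any measurable function $\tau_{n}$ of the data with values in $[0,1]$. It is \textit{valid} if $E\tau_{n}\le\alpha+o(n^{-1})$ along every null sequence. Let $\phi$ be the standard normal density and $z>1$ its upper $\alpha/2$ quantile.

A statistic is \textit{smooth} if
\[
T=\sqrt nH(m_{n})+H_{1}(m_{n})/\sqrt n,
\]
where $H$ and $H_{1}$ are $C^{\infty}$ near $\mu(P_{0})$, and $H$ has value zero and influence function $u$ at every null $P$ near $P_{0}$. This includes Wald, score, and signed-root distance statistics based on efficient estimators.

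At a null $P$, complete $(u,w')'$ to an orthonormal basis $F=(u,w',y')'$ of the span of $m-\mu(P)$, and write
\[
Z=(\psi,a',\xi')'=n^{-1/2}\sum_{i=1}^{n}F(X_{i}).
\]
Lemma \ref{structure} shows that every smooth statistic has the expansion
\begin{equation}\label{exp}
T=\psi+\frac{1}{\sqrt n}\left\{a'Aa+\psi\,(b-\kappa/2)'a-a'B\xi+\Pi(\psi,\xi)\right\}+O_{p}(n^{-1}).
\end{equation}
Here $A$ is symmetric, $\Pi$ is a quadratic polynomial, and
\[
B=E[(\dot w+uw)y']+\left(E[\partial\dot w]+E[u\,\partial w]\right)E[\Psi y']
\]
is the same for all statistics. Equation \eqref{exp} defines $A$ and $b$. In the theorems, all coefficients are evaluated at $P_{0}$.

Lemma \ref{structure} also shows that an estimated factor $1+O_{p}(n^{-1})$ rescales $T$ so that $P(|T|>z)=\alpha+o(n^{-1})$ along null sequences. This is the analytic counterpart of the symmetric bootstrap, and for a likelihood ratio it is the Bartlett correction. It does not change \eqref{exp}. \textit{From now on every smooth statistic is rescaled in this way}, and its test rejects when $|T|>z$.

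Two smooth statistics are \textit{matched} if they have the same $\Pi+\tr A$ at every null $P$ near $P_{0}$. They then divide the size between the two tails in the same way. The $t$ statistics of Section \ref{review} that share an estimator are matched. Finally, put $t^{*}=t\coth(tz)$ and
\begin{gather*}
\omega(t)=\tfrac t2\{\phi(z-t)-\phi(z+t)\},\qquad \Lambda(b,t)=\|zb+(t^{*}-z)\kappa/2\|^{2},\\
\D_{T}(t)=2\|A\|^{2}+\Lambda(b,t).
\end{gather*}

\begin{theorem}\label{bound}
Let $T$ be a smooth statistic and $t>0$.
\begin{enumerate}
\item[(i)] For every valid test $\tau_{n}$ there is a $t$-alternative along which
\[
\limsup_{n\to\infty}\,n\{E\tau_{n}-P(|T|>z)\}\le\omega(t)\D_{T}(t).
\]
\item[(ii)] There is a smooth statistic $S$, whose test is valid, such that along every $t$-alternative
\[
n\{P(|S|>z)-P(|T|>z)\}\to\omega(t)\D_{T}(t).
\]
\item[(iii)] For any smooth $S$ matched to $T$, the limit in (ii) is $\omega(t)\{\D_{T}(t)-\D_{S}(t)\}$.
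\end{enumerate}
\end{theorem}

One more observation multiplies $t$ by about $1+1/(2n)$ and so adds $\omega(t)/n$ to the power. Hence $\D_{T}(t)$ is the number of observations that $T$ wastes. The proof of (i) bounds an average of the power over nuisance parameters, and the alternative in the statement is one that does no better than the average.

The function $t^{*}$ increases from $1/z$ to infinity, so $t^{*}=z$ at a unique $t_{0}$. At the 5\% level $t_{0}=1.958$, where power is almost exactly one half. There the loss is
\[
\D_{T}(t_{0})=2\|A\|^{2}+z^{2}\|b\|^{2}.
\]

\noindent\textbf{Remark 1 (Dominance)} The values of $b$ that are optimal for some $t$ lie on the ray $\{x\kappa/2:x\le1-z^{-2}\}$. If $\kappa\ne0$, no smooth test is optimal at every $t$. If $A\neq0$ or $b$ is off the ray, a single matched test is strictly better at every $t$. It is obtained by setting $A$ to zero and projecting $b$ on the ray, using \eqref{modify} below.

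\section{Optimal Correction}\label{sopt}

The loss at $t_{0}$ vanishes exactly when $A=0$ and $b=0$. This can be arranged in closed form. Start from iterated GMM, let $\hat\sigma$, $\hat e$, and $\hat u_{i}$ be the sample versions of $\sigma$, $e$, and $u(X_{i})$, and put $\ell_{i}=\hat\lambda'g_{i}$. Define
\begin{align}
\hat\beta_{o}&=\hat\beta+\frac{\hat\sigma}{n}\sum_{i=1}^{n}\ell_{i}\left(\hat\lambda'G_{i}\hat e+\hat u_{i}\ell_{i}\right),\label{bo}\\
\hat\sigma_{o}^{2}&=\iota'\widehat V_{w}\iota\cdot\exp\left\{-\frac2n\sum_{i=1}^{n}\hat u_{i}^{2}\ell_{i}-\hat\lambda'\partial^{2}g_{n}(\hat\theta)[\hat e,\hat e]\right\},\label{so}
\end{align}
and $T_{o}=\sqrt n(\hat\beta_{o}-\beta_{0})/\hat\sigma_{o}$.

We also consider the criterion $2\max_{\lambda}\sum_{i}\varrho(\lambda'g(X_{i},\theta))$, with $\varrho(x)=x-x^{2}/2$ for continuously updating (CU) GMM and $\varrho(x)=\log(1+x)$ for EL. The statistic is the signed root of the difference between its restricted and unrestricted minima. The EL test agrees with a smooth test except with probability $o(n^{-1})$ along null sequences and $t$-alternatives, and we identify the two.

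\begin{theorem}\label{table}
The coefficients in \eqref{exp} are as follows.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
Statistic & $A$ & $b$\\
\midrule
Iterated GMM, conventional & $-\sym(M_{1}+M_{2})$ & $-(s+c+d+h/2)$\\
Iterated GMM, Windmeijer & $-\sym(M_{1}+M_{2})$ & $-(s+h/2)$\\
Iterated GMM, doubly corrected & $-\sym(M_{1}+M_{2})$ & $\gamma$\\
CU GMM criterion difference & $-M_{2}$ & $-s$\\
EL ratio & $0$ & $0$\\
$T_{o}$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
For two-step GMM, let $\Psi_{1}$ be the influence function of $\hat\theta_{1}$, $K=E[\Psi_{1}w']$, and $d_{1}=K'E[u\,\partial u]'$. Then $A$ has the additional term $-\sym(E[\partial(uw)]K)$. The conventional and Windmeijer values of $b$ have the additional term $-d_{1}$, while the doubly corrected value remains $\gamma$.
\end{theorem}

By Theorem \ref{bound}, no valid test improves uniformly on $T_{o}$ or on the Bartlett-corrected EL ratio at $t_{0}$. This is a counterpart, for tests, of the result of Newey and Smith (2004), with no restriction on the form of the competitor.

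\bigskip
\noindent\textbf{Remark 2 (The two corrections)} Suppose that $g$ is linear and GMM is iterated. The Windmeijer correction removes $c+d$ from $-b$ and leaves only the third moment $s$. The double correction adds the last two terms of \eqref{ri}. The weight matrix term removes $s$, and the Jacobian term $G_{i}'\hat\lambda$ then introduces $c$. Thus a standard error with $b=0$ is also obtained by \textit{deleting the Jacobian term from the double correction}.

\section{Conditional Validity and the Price of Robustness}\label{srob}

The choice $b=0$ has a justification that does not single out one alternative. Let $\hat a=\sqrt n\widehat N'g_{n}(\hat\theta)$ be the standardized over-identifying residuals of iterated GMM, where $\widehat N$ is a smooth sample version of $N$. Then $\|\hat a\|^{2}$ is the $J$ statistic. To first order $\hat a$ carries no information about $\beta$, so the level of a test should not depend on it. We call a valid test \textit{conditionally valid} if, for some $\nu>0$ and along every null sequence,
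\[
\sup_{\text{half-spaces }\mathcal C}\left|E\left[(\tau_{n}-\alpha)1\{\hat a\in\mathcal C\}\right]\right|=O(n^{-1/2-\nu}).
\]

Under misspecification the hypothesis concerns a pseudo-true value. Let $\beta^{*}(P)$ be any smooth function of $\mu(P)$ with value $\beta_{0}$ and influence function $\sigma u$ at $P_{0}$. The probability limits of two-step, iterated, and CU GMM are examples. We call a valid test \textit{robust} if, for some $\nu>0$,
\[
E\tau_{n}\le\alpha+O(n^{-1/2-\nu})
\]
along every local sequence with $\beta^{*}(P_{n})=\beta_{0}$, whether correctly specified or not. This asks only for some refinement over the rate $n^{-1/2}$.

\begin{theorem}\label{classes}
Let $T$ be a smooth statistic and $t>0$.
\begin{enumerate}
\item[(i)] The test based on $T$ is conditionally valid if and only if $b=0$. It is robust if and only if $b=\gamma$.
\item[(ii)] Theorem \ref{bound}(i) and (ii) hold with ``valid'' replaced by ``conditionally valid'' and $\D_{T}(t)$ replaced by $\D_{T}(t)-\Lambda(0,t)$.
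\item[(iii)] They also hold with ``valid'' replaced by ``robust'' and $\D_{T}(t)$ replaced by $\D_{T}(t)-\Lambda(\gamma,t)$.
\end{enumerate}
\end{theorem}

By (ii), $T_{o}$ and the EL ratio are optimal among conditionally valid tests at every $t$. By (iii), the price of robustness under correct specification is $\Lambda(\gamma,t)$ observations, which is $z^{2}\|\gamma\|^{2}$ at $t_{0}$. No test and no choice of $\beta^{*}$ avoids this price, and the doubly corrected standard error pays nothing beyond it.

Part (i) leaves open whether a non-smooth test, or one that gives up more than $O(n^{-1})$ in power, could have both properties. Call a test \textit{efficient} if for some $t>0$ its power along every $t$-alternative tends to $P(|\mathcal N(t,1)|>z)$.

\begin{theorem}\label{imposs}
Let $\tau_{n}$ be efficient and conditionally valid. For every sufficiently small $\delta\in\mathbb R^{q-k}$ there is a local sequence with $\beta^{*}(P_{n})=\beta_{0}$ and $\sqrt nE_{P_{n}}[w]\to\delta$ along which
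\[
E\tau_{n}=\alpha-2z\phi(z)\,\gamma'\delta/\sqrt n+o(n^{-1/2}).
\]
Consequently, an efficient test that is both conditionally valid and robust exists if and only if $\gamma=0$.
\end{theorem}

These results do not affect the consistency theorem of HKL. They show that the equivalence HKL found between correction and robustness extends to the \textit{optimal} correction exactly when $\gamma=0$.

\section{Examples}\label{sex}

\subsection{Linear IV}

Let $g=Z_{i}(Y_{i}-X_{i}'\theta)$, where in this subsection $Z_{i}$ and $X_{i}$ are the instruments and regressors. Suppose that the error has zero third moment given $Z_{i}$. Then $s$, $h$, and $M_{2}$ vanish. Since $E[\dot gg']$ is symmetric, $d=c$. For iterated GMM the losses $\Lambda$ are
\[
\text{conventional: }(3z-t^{*})^{2}\|c\|^{2},\qquad
\text{Windmeijer: }(z-t^{*})^{2}\|c\|^{2},\qquad
\text{double: }t^{*2}\|c\|^{2}.
\]
At $t_{0}$ they are in the ratio $4:0:1$. Thus the robust standard error does outperform the conventional one under correct specification, and the Windmeijer correction does better still. At the 5\% level with $c\ne0$, the double correction is the best of the three where power is below about 15\%, and the Windmeijer correction is the best from there up to 97.5\%. If the structural and first-stage errors are jointly homoskedastic, then $E[\dot gg']$ is proportional to $\Omega$, so $c=0$ and robustness is free.

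In the IV design of HKL, $\Omega=\mathrm{diag}(5/2,1,1,1)$, each first-stage coefficient is $\pi_{0}=1/4$, and the two errors have covariance $1/2$. Direct calculation gives $\|c\|^{2}=(6/17)^{3}$ and $2\|A\|^{2}=5.23$ for iterated GMM. The three standard errors add $0.68$, $0$, and $0.17$ observations at $t_{0}$. For two-step GMM, $d_{1}=-1.975c$, and they add $0.00$, $0.66$, and $0.17$. Among the three, only the double correction is unaffected by the first step. The losses are small in this strongly identified design, and all of them are proportional to $\pi_{0}^{-2}$.

\subsection{Linear Minimum Distance}

Let $g=f(X)-C\theta$ with $C$ nonrandom, as in the covariance structures of Altonji and Segal (1996). Then $c=d=d_{1}=h=0$ and $\kappa=s$. The Windmeijer correction leaves $b=-s$ unchanged, while the double correction has $b=\gamma=0$. Here the doubly corrected test is both robust and conditionally valid, and it saves $z^{2}\|s\|^{2}$ observations at $t_{0}$. Its remaining loss, $2\|M_{2}\|^{2}$, is removed by \eqref{bo}.

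\appendix
\section*{Appendix: Proofs}

Write $\ep=n^{-1/2}$, $L=\log n$, and $\bar b=b-\kappa/2$. An event is \textit{negligible} if its probability is $O(n^{-j})$ for every $j$. The symbol $\tO(\ep^{j})$ denotes a quantity bounded by $\ep^{j}L^{C}$ for some $C$, outside a negligible event.

Along a local sequence, every moment is within $O(\zeta_{n})$ of its value at $P_{0}$ by the Cauchy--Schwarz inequality. By the Markov and Bernstein inequalities, the events
\[
\mathcal E=\{\max_{i}\|m(X_{i})\|\le n^{1/4}\}\qquad\text{and}\qquad\{\|Z\|\le L\}
\]
have negligible complements. A bound that holds along every sequence selected from given sets of distributions holds uniformly over those sets.

By the implicit function theorem and Gram--Schmidt orthogonalization, we choose $\theta$, $N$, and $F$ as smooth functions of finitely many moments on a neighborhood of their values at $P_{0}$. Off the model, $\theta$ is the iterated GMM value. All coefficients below therefore have smooth plug-in estimators. For a polynomial $f$ in the span of $1$ and $m$, we write
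\[
\widetilde f=n^{-1/2}\sum_{i}\{f(X_{i})-Ef\}=E[fF']Z .
\]

Lemma \ref{edge} is the standard Edgeworth expansion. It combines Theorem 20.1 of Bhattacharya and Ranga Rao (1976), in its uniform form (see Song, 2020), with the transformation results of Bhattacharya and Ghosh (1978) and Skovgaard (1981). Its conditions hold uniformly along a local sequence: moments are bounded because $P_{n}\le CP_{0}$, and Cram\'er's condition is uniform because $P_{n}\ge P_{0}/C$.

\begin{lemma}\label{edge}
Along a local sequence, let $F$ be an affine transformation of $m$ with mean zero and identity variance, $Z$ its normalized sum, and $Z_{*}$ one or two coordinates of $Z$. Let $T=Z_{*}+\ep Q_{1}(Z)+\ep^{2}Q_{2}(Z)+\tO(\ep^{3})$, where the $Q_{j}$ are polynomials with bounded degrees and coefficients. Then, uniformly over rectangles $\mathcal R$,
\[
P(T\in\mathcal R)=\int_{\mathcal R}(1+\ep p_{1}+\ep^{2}p_{2})\phi+o(\ep^{2}).
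\]
The $p_{j}$ are polynomials of bounded degree with $\int p_{j}\phi=0$. Their coefficients are polynomials in the coefficients of $Q_{1},Q_{2}$ and the cumulants of $F$. If $Q_{1}$ is even and $Q_{2}$ is odd, then $p_{1}$ is odd and $p_{2}$ is even. For $f$ with bounded derivatives, and with $Z$ standard normal on the right,
\begin{equation}\label{p1}
\int fp_{1}\phi=E[\nabla f(Z_{*})'Q_{1}(Z)]+\tfrac16\sum_{i,j,l}E[F_{*i}F_{*j}F_{*l}]\,E[\partial_{ijl}f(Z_{*})].
\end{equation}
\end{lemma}

For a smooth statistic, a Taylor expansion puts $T-\sqrt nH(\mu(P_{n}))$, divided by the standard deviation of its linear term, in this form with $Q_{1}$ even and $Q_{2}$ odd.

Next let $P$ run through a correctly specified local sequence. We call $P'$ a \textit{$v$-tilt} of $P$ if $dP'/dP$ lies between fixed positive constants and is proportional to $\exp(\ep v'F)$ on $\{\|m(X)\|\le n^{1/4}\}$. We always take $\langle v\rangle=1+\|v\|\le L^{C}$.

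\begin{lemma}\label{tilt}
(a) If $P'$ is a $v$-tilt of $P$, then $E_{P'}Z=v+O(\ep\langle v\rangle^{2})$, and on $\mathcal E$ the log likelihood ratio of the sample is
\[
v'Z-\|v\|^{2}/2-\ep E[(v'F)^{3}]/6+O(\ep^{2}\langle v\rangle^{4}).
\]
(b) If $P'$ is also correctly specified and $v=(t,v_{w},\eta)$, then there are quadratic forms $\Upsilon$ and $\Upsilon_{0}$ such that, up to $O(\ep^{2}\langle v\rangle^{3})$,
\[
v_{w}=\ep\Upsilon(t,\eta),\qquad \sqrt n\{\beta(P')-\beta(P)\}/\sigma=t+\ep\Upsilon_{0}(t,\eta).
\]
Moreover,
\begin{equation}\label{curve}
\Upsilon(t,\eta)-\Upsilon(0,\eta)=-t^{2}\kappa/2-tB\eta .
\end{equation}
(c) A correctly specified tilt exists for each $(t,\eta)$. If $\beta(P)-\beta_{0}=O(\ep)$, then for each $\eta$ one can choose $t$ to make it null. If $P=P_{0}$, then for each $(v_{w},\eta)$ there is a tilt with $\beta^{*}=\beta_{0}$ whose first coordinate is $O(\ep\langle v\rangle^{2})$.
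\end{lemma}

\noindent\textbf{Proof of Lemma \ref{tilt}:} Part (a) follows by expanding the exponential, since $\{\|m(X)\|>n^{1/4}\}$ is negligible.

For (b), put $f=v'F$ and $\vartheta=\sqrt n\{\theta(P')-\theta(P)\}=O(\langle v\rangle)$. The moment condition under $P'$ reads
\[
0=E[gf]+G\vartheta+\ep\left\{\tfrac12E[gf^{2}]+E[f\,\partial g]\vartheta+\tfrac12E\partial^{2}g[\vartheta,\vartheta]\right\}+O(\ep^{2}\langle v\rangle^{3}).
\]
Premultiplying by $N'$ and by $VG'\Omega^{-1}$ gives $v_{w}=O(\ep\langle v\rangle^{2})$ and $\vartheta=E[\Psi f]+O(\ep\langle v\rangle^{2})$. Inside the braces we may therefore set $f=tu+\eta'y$ and $\vartheta=te+E[\Psi y']\eta$. This gives both expansions, with $-\Upsilon$ equal to $N'$ times the braces. In $-\Upsilon$ the coefficient of $t^{2}$ is $s/2+c+h/2=\kappa/2$, and the term linear in $t$ is $tB\eta$.

For (c), take a smooth $\chi$, bounded together with its derivatives, with $\chi(x)=x$ on $[-1,1]$. Consider the densities proportional to $\exp\chi(\upsilon'F)$, which are $v$-tilts for $\upsilon=\ep v$. The map $(\upsilon,\theta)\mapsto E_{\upsilon}[g(X,\theta)]$ is smooth. At the base point its Jacobian in $(\upsilon_{w},\theta)$ is the nonsingular matrix $[\Omega N,\ G]$. The derivatives of $\beta$ and $\beta^{*}$ in the first coordinate of $\upsilon$ equal $\sigma$, and those of $\beta^{*}$ in the other coordinates vanish. The implicit function theorem gives all three claims. \qed

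\bigskip
The last construction also gives smooth curves of correctly specified distributions through $P$ in every direction $(t,0,\eta)$. When $P$ is null, it gives null curves in every direction $(0,0,\eta)$.

\begin{lemma}\label{structure}
Along null sequences, every smooth statistic satisfies \eqref{exp} with remainder $\tO(\ep^{2})$. It can be rescaled to have size $\alpha+o(\ep^{2})$ without changing \eqref{exp}.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{structure}:} We begin with GMM. To first order, $\sqrt n(\hat\theta-\theta)=\widetilde\Psi=e\psi+E[\Psi y']\xi$ and $\hat\lambda=\ep Na$. Let $u_{n}(\theta)$ be the sample mean of $u$. Premultiply the second equation in \eqref{foc} by $-e'G'\Omega^{-1}$ and use the first:
\begin{align*}
u_{n}(\hat\theta)&=e'(G_{n}-G)'\hat\lambda-e'G'\Omega^{-1}(\Omega_{n}-\Omega)\hat\lambda\\
&=\ep^{2}a'\left\{\widetilde{\dot w}+E[\partial\dot w]\widetilde\Psi+\widetilde{uw}+E[\partial(uw)]\sqrt n(\check\theta-\theta)\right\}+\tO(\ep^{3}).
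\end{align*}
On the other hand, a Taylor expansion gives
\[
u_{n}(\hat\theta)=\ep\psi-(\hat\beta-\beta_{0})/\sigma+\ep^{2}\left\{\widetilde{\partial u}\,\widetilde\Psi+\tfrac12E\partial^{2}u[\widetilde\Psi,\widetilde\Psi]\right\}+\tO(\ep^{3}).
\]
The part of $\widetilde{\partial u}$ that involves $a$ is $a'E[w\,\partial u]$. It cancels against the same term of $E[\partial(uw)]=E[w\,\partial u]+E[u\,\partial w]$. For iterated GMM we obtain
\begin{equation}\label{est}
\sqrt n(\hat\beta-\beta_{0})/\sigma=\psi+\ep\left\{-a'(M_{1}+M_{2})a-\psi\kappa'a-a'B\xi+\Pi_{0}(\psi,\xi)\right\}+\tO(\ep^{2})
\end{equation}
with a quadratic form $\Pi_{0}$. Studentizing adds $\ep\psi$ times a linear form in $Z$. Hence \eqref{exp} holds for the conventional $t$ statistic, say $\sqrt nH^{\circ}(m_{n})$.

For a general $H$, the function $H-H^{\circ}$ and its gradient vanish at all null points. Differentiating the gradient along null curves shows that the Hessian annihilates every direction $(0,0,\eta)$. The two quadratic terms thus differ by a form in $(\psi,a)$ alone, which proves \eqref{exp}.

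By Lemma \ref{edge} and parity, the size is $\alpha+\ep^{2}C(P)+o(\ep^{2})$, where $C$ is a smooth function of moments. Replace $H_{1}$ by $H_{1}-HC/\{2z\phi(z)\}$. Up to $\tO(\ep^{3})$, this multiplies $T$ by $1-\ep^{2}C(P)/\{2z\phi(z)\}$, which removes the $\ep^{2}$ term of the size. \qed

\begin{lemma}\label{size}
Let $T$ be smooth. (a) Along null sequences, uniformly over half-spaces $\mathcal C$,
\[
E\left[(1\{|T|>z\}-\alpha)1\{\hat a\in\mathcal C\}\right]=2z\phi(z)\,\ep\, b'\!\int_{\mathcal C}x\phi(x)dx+O(n^{-9/10}).
\]
(b) Along local sequences with $\beta^{*}(P_{n})=\beta_{0}$, and with $w$ defined at $P_{0}$,
\[
P(|T|>z)=\alpha+2z\phi(z)(b-\gamma)'E_{P_{n}}[w]+O(n^{-1}+n\zeta_{n}^{4}).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{size}:} (a) We have $\hat a=a+\ep Q_{a}(Z)+\tO(\ep^{2})$ for a quadratic form $Q_{a}$. Evaluate at $Z=(\psi,0,0)$. There $\hat\theta-\theta=\ep e\psi+O(\ep^{2})$, and $g_{n}(\hat\theta)=O(\ep^{2})$ because $E[gu]=-Ge$. Also $N'g_{n}(\hat\theta)=\ep^{2}\psi^{2}(c+h/2)+O(\ep^{3})$. Hence
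\begin{equation}\label{Qa}
\text{the coefficient of $\psi^{2}$ in $Q_{a}$ is $\gamma$.}
\end{equation}
Rotate so that $\mathcal C$ depends only on $a_{1}$. Apply \eqref{p1} to $(T,\hat a_{1})$ and $f=f_{1}(\psi)f_{2}(a_{1})$, where $f_{1}$ is even with normal mean zero. Only three terms survive: the $\psi a_{1}$ term of $T$, the $\psi^{2}$ term of $\hat a_{1}$, and the cumulant $s_{1}$. By Gaussian integration by parts their sum is
\[
(\bar b+\gamma+s/2)_{1}\,E[\psi^{2}f_{1}]\,E[a_{1}f_{2}]=b_{1}E[\psi^{2}f_{1}]\,E[a_{1}f_{2}].
\]
This identity extends to indicators by approximation, and $E[\psi^{2}f_{1}]=2z\phi(z)$ for $f_{1}=1\{|\psi|>z\}-\alpha$. Finally, $b$ at $P_{n}$ is within $O(n^{-2/5})$ of $b$ at $P_{0}$.

(b) Use the basis at $P_{0}$ and put $x=E_{P_{n}}F=O(\zeta_{n})$. The functions $H$ and $(\beta^{*}-\beta_{0})/\sigma$ both equal $x_{u}+O(\zeta_{n}^{2})$. Hence $x_{u}$ and $H(\mu(P_{n}))$ are $O(\zeta_{n}^{2})$. If $Q$ is the quadratic term of $H$, the linear term of $T$ under $P_{n}$ has variance
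\[
1+E[u^{2}F']x+2\,\partial_{\psi}Q(x)+O(\zeta_{n}^{2}).
\]
This variance equals one along null curves, so the coefficient of $x_{y}$ is zero. The coefficient of $x_{w}$ is $s+2\bar b=2(b-\gamma)$. Now apply Lemma \ref{edge}. By symmetry and parity, the shift $\sqrt nH(\mu(P_{n}))$ and the term $\ep p_{1}$ contribute $O(n\zeta_{n}^{4}+\zeta_{n}^{2})$. Since $\zeta_{n}^{2}\le n^{-1}+n\zeta_{n}^{4}$, the claim follows. \qed

\bigskip
The next lemma compares two smooth tests. It never requires the $\ep^{2}$ terms of the statistics, because these cancel against the size.

\begin{lemma}\label{pair}
If $T$ and $S$ are matched, then $n\{P(|S|>z)-P(|T|>z)\}\to\omega(t)\{\D_{T}(t)-\D_{S}(t)\}$ along every $t$-alternative.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{pair}:} The limit is even in $t$. We may therefore pass to a subsequence and let $t$ be the signed limit of $\sqrt n\{\beta(P_{n})-\beta_{0}\}/\sigma$.

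Let $P_{n}^{0}$ be the null tilt of $P_{n}$ with $\eta=0$. The bases at these two distributions differ by $O(\ep)$. Hence $P_{n}$ is in turn a tilt of $P_{n}^{0}$, with $v=(t_{n},v_{w},O(\ep))$ and $t_{n}\to t$. By Lemma \ref{tilt}(b), $v_{w}=-\ep t^{2}\kappa/2+o(\ep)$. In the basis at $P_{n}^{0}$, define
\[
R_{T}=a'A_{T}a-\tr A_{T}+(\psi\bar b_{T}+t\kappa/2)'a,
\]
define $R_{S}$ likewise, and put $\Delta=R_{T}-R_{S}$. Matching gives $T-S=\ep\Delta+\tO(\ep^{2})$. By Lemma \ref{tilt}(a) and \eqref{exp}, outside a negligible event the likelihood ratio is
\begin{gather*}
\mathcal L=\exp\left\{t_{n}S-t_{n}^{2}/2+\ep U+o(\ep)(1+\|Z\|^{2})\right\},\\
U=-tR_{S}+ta'B\xi+\Pi_{n}(\psi,\xi),
\end{gather*}
where $\Pi_{n}$ is a quadratic polynomial with bounded coefficients.

Let $\Gamma_{1}(x)$ and $\Gamma_{0}(x)$ be the values of $P(T>x)-P(S>x)$ under $P_{n}$ and $P_{n}^{0}$. Put $l_{n}(x)=\exp(t_{n}x-t_{n}^{2}/2)$, and let $E^{0}$ denote expectation under $P_{n}^{0}$. For smooth $f$ with compact support,
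\begin{align*}
\int f\,(\Gamma_{1}-l_{n}\Gamma_{0})\,dx&=E^{0}\int_{S}^{T}f(x)\{\mathcal L-l_{n}(x)\}\,dx\\
&=\ep^{2}E^{0}\left[f(\psi)l_{n}(\psi)\left(\Delta U-t\Delta^{2}/2\right)\right]+o(\ep^{2}).
\end{align*}
The second equality holds because $\mathcal L/l_{n}(x)-1$ has leading term $t_{n}(S-x)+\ep U$ between $S$ and $T$.

By the central limit theorem and bounded moments, we may take $Z$ to be standard normal in the last expectation. Then $E[\Delta\mid\psi,\xi]=0$ and $\Delta$ does not involve $\xi$, so only the term $-tR_{S}$ of $U$ contributes. Since $\Delta R_{S}+\Delta^{2}/2=(R_{T}^{2}-R_{S}^{2})/2$,
\begin{equation}\label{weak}
n\{\Gamma_{1}(x)-l_{n}(x)\Gamma_{0}(x)\}\to-\tfrac t2\phi(x-t)\{J_{T}(x)-J_{S}(x)\}
\end{equation}
after integration against $f$, where
\[
J_{T}(x)=E[R_{T}^{2}\mid\psi=x]=2\|A_{T}\|^{2}+\|x\bar b_{T}+t\kappa/2\|^{2}.
\]

We next show that \eqref{weak} holds pointwise. At $P_{n}$ we have $\sqrt nH=t_{n}+O(\ep)$, and the influence function of $H$ is within $O(\ep)$ of $u$. So Lemma \ref{edge} applies to $T-t_{n}$ and $S-t_{n}$ under $P_{n}$, as well as to $T$ and $S$ under $P_{n}^{0}$. The left side of \eqref{weak} therefore equals $\phi(x-t_{n})$ times a polynomial of bounded degree, plus $o(1)$ uniformly on compact sets. For polynomials of bounded degree, weak convergence implies convergence of the coefficients.

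Under $P_{n}^{0}$, the two statistics have the same $p_{1}$ by \eqref{p1} and matching. Their $p_{2}$ are even, so $\Gamma_{0}(-z)=-\Gamma_{0}(z)+o(\ep^{2})$. Their sizes agree to $o(\ep^{2})$, so $\Gamma_{0}(\pm z)=o(\ep^{2})$. Thus the limit in the lemma, which is that of $n\{\Gamma_{1}(-z)-\Gamma_{1}(z)\}$, equals
\[
\tfrac t2\left[\phi(z-t)(J_{T}-J_{S})(z)-\phi(z+t)(J_{T}-J_{S})(-z)\right].
\]
Use $\phi(z-t)+\phi(z+t)=\coth(tz)\{\phi(z-t)-\phi(z+t)\}$ and complete the square in $\bar b$. \qed

\bigskip
The last lemma handles arbitrary tests. We construct two mixtures between which a given smooth test is almost the Neyman--Pearson test.

\begin{lemma}\label{np}
Let $S$ be smooth with $A=0$, and let $t>0$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\tau_{n}$ is valid and $\Lambda(b,t)=0$;
\item[(b)] $\tau_{n}$ is conditionally valid and $b=0$;
\item[(c)] $\tau_{n}$ is robust and $b=\gamma$.
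\end{enumerate}
Then $\limsup n\{E\tau_{n}-P(|S|>z)\}\le0$ along some $t$-alternative.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{np}:} Use the basis at $P_{0}$. Put $\tau^{S}=1\{|S|>z\}$ and
\begin{equation}\label{delta}
\delta=-t\tanh(tz)\{z\bar b+t^{*}\kappa/2\},
\end{equation}
which is zero in case (a).

\textit{Step 1: Mixtures.} Give $\eta$ the measure $\mathcal N(0,L^{6}I)$ restricted to $\|\eta\|\le L^{4}$. Let $\mathbb Q$ be the mixture over $\eta$ of the sample distributions under the null tilts of $P_{0}$. Let $\mathbb Q_{\pm}$ be the mixtures under the correctly specified tilts with coordinates $(\pm t,\eta)$, with extra weights $1+\ep\pi_{\pm}(\eta)$. The $\pi_{\pm}$ are cubic polynomials with bounded coefficients, to be chosen in Step 3. The weights are positive for large $n$, and each mixture has mass tending to one.

All mixtures in this proof give negligible mass to the complement of
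\[
\mathcal G=\mathcal E\cap\{|\psi|+\|a\|\le4L,\ \|\xi\|\le L^{4}/2\}.
\]
On $\mathcal G$, divide each density with respect to $P_{0}^{n}$ by $\int\exp(\eta'\xi-\|\eta\|^{2}/2)\,d\mathcal N(0,L^{6}I)$. The result is an expectation over $\eta\sim\mathcal N(\rho\xi,\rho I)$, where $\rho=L^{6}/(1+L^{6})$, and the truncation has a negligible effect on it. Denote this expectation by a bar. By Lemma \ref{tilt}, the three densities become
\begin{align*}
f&=1+\ep\left\{a'\overline{\Upsilon(0,\eta)}+\Pi^{0}(\psi,\xi)\right\}+\tO(\ep^{2}),\\
f_{\pm}&=e^{\pm t\psi-t^{2}/2}\left[1+\ep\left\{a'\overline{\Upsilon(0,\eta)}-a'(t^{2}\kappa/2\pm tB\xi)+\Pi^{\pm}(\xi)+\bar\pi_{\pm}(\xi)\right\}+O(\ep/L)\right].
\end{align*}
Here $\Pi^{0}$ and $\Pi^{\pm}$ are cubic polynomials with bounded coefficients. We used \eqref{curve} and replaced $\rho B\xi$ by $B\xi$, which is allowed because $(1-\rho)\|a\|\|\xi\|=O(1/L)$ on $\mathcal G$. Put $\mathbb Q_{1}=(\mathbb Q_{+}+\mathbb Q_{-})/2$.

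\textit{Step 2: The null measure.} We construct a positive measure $\mathbb Q_{0}$ whose normalized density on $\mathcal G$ is $f+\ep\delta'a+O(\ep/L)$ and which satisfies
\begin{equation}\label{level}
\int(\tau_{n}-\tau^{S})\,d\mathbb Q_{0}\le o(\ep^{2}).
\end{equation}
In case (a), take $\mathbb Q_{0}=\mathbb Q$.

In case (b), take $d\mathbb Q_{0}=(1+\ep\delta'\hat a\,1\{|\delta'\hat a|\le L^{2}\})\,d\mathbb Q$. Both tests are conditionally valid, $\tau^{S}$ by Lemma \ref{size}(a). The function $x1\{|x|\le L^{2}\}$ has total variation $4L^{2}$. The added term in \eqref{level} is therefore $O(\ep L^{2}n^{-1/2-\nu})=o(\ep^{2})$ for some $\nu>0$.

In case (c), let $\mathbb Q^{*}$ be the mixture over $\eta$ of the tilts with $v_{w}=\delta/L^{3}$ and $\beta^{*}=\beta_{0}$. Its normalized density on $\mathcal G$ is $1+\delta'a/L^{3}+O(L^{-4})$. Take $\mathbb Q_{0}=(1-\ep L^{3})\mathbb Q+\ep L^{3}\mathbb Q^{*}$. By robustness and Lemma \ref{size}(b), the second component adds at most $O(\ep L^{3}n^{-1/2-\nu})=o(\ep^{2})$ to \eqref{level}, for some $\nu>0$.

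\textit{Step 3: The likelihood ratio.} Let $\mathcal L=e^{t^{2}/2}\,d\mathbb Q_{1}/d\mathbb Q_{0}$. Divide the densities and use \eqref{exp} to replace $\cosh(t\psi)$ by $\cosh(tS)$. The terms in $\Upsilon$ cancel, and so do the terms in $B$. On $\mathcal G$ we are left with
\begin{equation}\label{lr}
\mathcal L=\cosh(tS)+\ep\{U_{0}(\psi,\xi)-a'U_{1}(\psi)\}+O(\ep/L)\cosh(t\psi),
\end{equation}
where
\begin{align*}
U_{1}&=(t^{2}\kappa/2+\delta)\cosh(t\psi)+t\psi\sinh(t\psi)\,\bar b,\\
U_{0}&=\tfrac12\sum_{\pm}e^{\pm t\psi}\left(\Pi^{\pm}-\Pi^{0}+\bar\pi_{\pm}\right)-t\sinh(t\psi)\,\Pi .
\end{align*}
By \eqref{delta}, $U_{1}(\pm z)=0$.

We choose $\pi_{\pm}$ so that also $U_{0}(z,\xi)=U_{0}(-z,\xi)=0$ for all $\xi$. These are two linear equations for $\bar\pi_{\pm}$, with determinant proportional to $\sinh(2tz)\ne0$. Their solutions are cubic polynomials with bounded coefficients. On cubic polynomials the map $\pi\mapsto\bar\pi$ is triangular with diagonal entries $\rho^{j}$, $j\le3$, so it has a bounded inverse. This determines $\pi_{\pm}$.

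\textit{Step 4: Comparison.} Let $k_{0}=\cosh(tz)$. On $\mathcal G$, \eqref{lr} gives $\mathcal L=\cosh(tS)\{1+\tO(\ep)\}$. So $\mathcal L-k_{0}$ has the sign of $|S|-z$ when $\big||S|-z\big|>\ep^{3/4}$. Otherwise $\psi$ is within $2\ep^{3/4}$ of $\pm z$, and Step 3 gives $\mathcal L=\cosh(tS)+O(\ep/L)$.

It follows that $(\tau_{n}-\tau^{S})(\mathcal L-k_{0})\le0$ on $\mathcal G$, except in a band $\big||S|-z\big|\le C\ep/L$, where the product is $O(\ep/L)$. By Lemma \ref{edge}, applied to each component of the mixture, the band has $\mathbb Q_{0}$-measure $O(\ep)$. Together with \eqref{level}, this gives
\[
e^{t^{2}/2}\int(\tau_{n}-\tau^{S})\,d\mathbb Q_{1}\le k_{0}\int(\tau_{n}-\tau^{S})\,d\mathbb Q_{0}+O(\ep^{2}/L)\le o(\ep^{2}).
\]
For each $n$, choose a component of $\mathbb Q_{1}$ at which $E(\tau_{n}-\tau^{S})$ does not exceed its average. By Lemma \ref{tilt}(b), these components form a $t$-alternative. \qed

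\bigskip
\noindent\textbf{Proof of Theorem \ref{bound}:} Part (iii) is Lemma \ref{pair}. Let $b^{\circ}$ be any smooth function of moments, let hats denote plug-in estimators, and define
\begin{equation}\label{modify}
S=T-\ep\,(\hat a'\widehat A\hat a-\tr\widehat A)-\ep\,T\,(\hat b-\hat b^{\circ})'\hat a,
\end{equation}
rescaled as in Lemma \ref{structure}. Then $S$ is smooth, is matched to $T$, and has coefficients $(0,b^{\circ})$. Take $b^{\circ}=(1-t^{*}/z)\kappa/2$, so that $\D_{S}(t)=0$. Lemma \ref{pair} gives (ii). Adding (ii) to Lemma \ref{np}(a) gives (i). \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{table}:} The proof has two parts, for the $t$ statistics and for the criterion differences.

For iterated GMM, $A$ is read from \eqref{est}. The difference $\Psi_{1}-\Psi$ is a linear function of $g$ whose matrix annihilates $G$, so it equals $Kw$. Hence $\sqrt n(\hat\theta_{1}-\theta)=\widetilde\Psi+Ka+\tO(\ep)$. For two-step GMM the derivation of \eqref{est} then yields the extra term $-a'E[\partial(uw)]Ka$.

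Let $\ep v'a$ be the term involving $a$ in the linearization of $\iota'\widehat V\iota/\sigma^{2}$. By \eqref{est},
\[
b=-(\kappa+v)/2 .
\]
All our variance estimators agree at correctly specified distributions. Their linearizations therefore differ only in $v$, and the $t$ statistics that share an estimator are matched.

For the conventional estimator, the relative differential is
\[
-2e'G'\Omega^{-1}(dG)e+e'G'\Omega^{-1}(d\Omega)\Omega^{-1}Ge,
\]
which is the change in the mean of $2\dot u+u^{2}$. Since $\widetilde\Psi$ does not involve $a$, we get $v=s+2d$. Evaluating $\Omega_{n}$ at $\hat\theta_{1}$ adds $2d_{1}$.

The Windmeijer correction adds $2\iota'\widehat De/\sigma=-2\ep(c+d)'a+\tO(\ep^{2})$ to the relative variance. So $v=s-2c$, again with an extra $2d_{1}$ for two-step GMM.

For the double correction, write the expansion of either estimator as $\psi+\ep Q(Z)$. Up to $\tO(\ep^{2})$, the relative delta-method variance is the sample variance of $u+\ep\nabla Q(Z)'F$, which is $1+\ep(\widetilde{u^{2}}+2\partial_{\psi}Q)$. Hence $v=s-2\kappa$ and $b=\gamma$. The Jacobian term in \eqref{ri} contributes $-\ep a'\dot w$ to the estimated influence function, and so $-2c$ to $v$, as stated in Remark 2.

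Since $\hat\lambda=\ep Na+\tO(\ep^{2})$, the correction \eqref{bo} adds $\ep a'(M_{1}+M_{2})a$ to the statistic, and \eqref{so} adds $-2s-h$ to $v$. Thus $T_{o}$ has $A=0$ and $b=0$.

We turn to the criterion differences. First replace $\log(1+x)$ by its Taylor polynomial of degree four, which is strictly concave. Along null sequences and $t$-alternatives, the restricted and unrestricted minima of both versions are $O(L^{2})$ outside a negligible event. Taking $\lambda=\ep L^{2}g_{n}/\|g_{n}\|$ bounds either criterion below by $2n(\ep L^{2}\|g_{n}\|-C\ep^{2}L^{4})$. So $g_{n}=\tO(\ep)$ at all minimizers, and by concavity the maximizing $\lambda$ is $\tO(\ep)$ there. The replacement therefore changes the minima by $n\tO(\ep^{5})=\tO(\ep^{3})$. By Lemma \ref{edge}, it changes the test with probability $o(\ep^{2})$.

With polynomial $\varrho$, the criterion divided by $n$ is smooth in $(\theta,m_{n})$, and its Hessian in $\theta$ is $2V^{-1}$ at correctly specified points. Apply Taylor's formula to its profile in $\beta$. The signed root is then $\sqrt n(\hat\beta-\beta_{0})$, with $\hat\beta$ the unrestricted minimizer, times a smooth positive function of $m_{n}$ that equals $1/\sigma$ on the null. It is therefore a smooth statistic.

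To find $A$ and $b$ we may set $\xi=0$. With $\ell=a'w$, the sample mean of a polynomial $f$ is then $Ef+\ep E[f(\psi u+\ell)]$. Put $\lambda'g=\ep f$, write the parameter as $\theta+\ep\vartheta$, and let $\varrho_{3}$ be $1$ for EL and $0$ for CU GMM. Up to $O(\ep^{2})$, the objective is
\begin{multline*}
2E[f(\psi u+\ell)]+2E[\partial f]\vartheta-Ef^{2}\\
+\ep\left\{2E[(\psi u+\ell-f)\,\partial f]\vartheta+E\partial^{2}f[\vartheta,\vartheta]-E[f^{2}(\psi u+\ell)]+\tfrac23\varrho_{3}Ef^{3}\right\}.
\end{multline*}
The saddle point of the first line is $(f,\vartheta)=(\ell,e\psi)$ without the restriction and $(\psi u+\ell,0)$ with it. By the envelope theorem, the $\ep$ terms may be evaluated at these points. With $j=3-2\varrho_{3}$, the difference of the minima is
\[
\psi^{2}-\ep\left\{j\psi^{3}E[u^{3}]/3+\psi^{2}(js+2\gamma)'a+(j-1)\psi\,a'M_{2}a\right\}+O(\ep^{2}).
\]
Comparison with the square of \eqref{exp} gives $A=-(j-1)M_{2}/2$ and $b=-(j-1)s/2$. \qed

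\bigskip
\noindent\textbf{Proof of Theorem \ref{classes}:} The first claim of (i) is immediate from Lemma \ref{size}(a). If $b=\gamma$, Lemma \ref{size}(b) gives size $\alpha+O(n^{-3/5})$. If $b\neq\gamma$, take the tilt with $v_{w}=b-\gamma$, $\eta=0$, and $\beta^{*}=\beta_{0}$. Its size is $\alpha+2z\phi(z)\|b-\gamma\|^{2}\ep+O(\ep^{2})$, so the test is not robust.

For (ii) and (iii), use \eqref{modify} with $b^{\circ}=0$ and $b^{\circ}=\gamma$, respectively. By (i), $S$ belongs to the required class. By Lemma \ref{pair}, its gain over $T$ is $\omega(t)\{\D_{T}(t)-\Lambda(b^{\circ},t)\}$. Lemma \ref{np}(b) and (c) give the matching upper bounds. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{imposs}:} Let $E^{0}$ denote expectation under $P_{0}$. Conditional validity gives $E^{0}\tau_{n}\to\alpha$. The average likelihood ratio of the correctly specified tilts $(\pm t,0)$ equals $e^{-t^{2}/2}\cosh(t\psi)+o(1)$ in $L^{1}$ on $\mathcal E'=\mathcal E\cap\{\|Z\|\le L\}$. Efficiency therefore implies
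\[
E^{0}\left[(1\{|\psi|>z\}-\tau_{n})\{\cosh(t\psi)-\cosh(tz)\}1_{\mathcal E'}\right]\to0 .
\]
The integrand is nonnegative, so $\tau_{n}-1\{|\psi|>z\}\to0$ in probability.

Let $\|\delta\|<\nu/2$, and let $P_{n}$ be the tilt with $v_{w}=\delta$, $\eta=0$, and $\beta^{*}=\beta_{0}$. The complement of $\mathcal E'$ is negligible under both $P_{0}$ and $P_{n}$. By Lemma \ref{tilt}, the likelihood ratio on $\mathcal E'$ is
\[
\exp(\delta'\hat a-\|\delta\|^{2}/2)\left[1+\ep\{x_{n}\psi+y_{n}-\delta'Q_{a}(Z)\}+\tO(\ep^{2})\right]
\]
for bounded constants $x_{n}$ and $y_{n}$. Multiply by $\tau_{n}-\alpha$ and take $E^{0}$.

The function $e^{x}1\{|x|\le2\|\delta\|L\}$ has total variation $O(n^{2\|\delta\|})$. By conditional validity, the leading term contributes $O(n^{2\|\delta\|-1/2-\nu})=o(\ep)$.

The coefficient of $\ep$ is uniformly integrable, since exponential moments of $a$ on $\mathcal E'$ are bounded by Lemma \ref{tilt}(a). Its expectation tends to the Gaussian one, with $\tau_{n}$ replaced by $1\{|\psi|>z\}$. The function $1\{|\psi|>z\}-\alpha$ is even with mean zero, so only the $\psi^{2}$ term survives. By \eqref{Qa}, it equals $-2z\phi(z)\gamma'\delta$. This proves the expansion.

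If $\gamma\neq0$, a small negative multiple of $\gamma$ as $\delta$ shows that $\tau_{n}$ is not robust. If $\gamma=0$, the test based on $T_{o}$ is efficient, and it has both properties by Theorem \ref{classes}(i). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Altonji, J. G., and L. M. Segal (1996). Small-sample bias in GMM estimation of covariance structures. \textit{Journal of Business and Economic Statistics} 14.

Amari, S. (1985). \textit{Differential-Geometrical Methods in Statistics}. Springer.

Bhattacharya, R. N., and J. K. Ghosh (1978). On the validity of the formal Edgeworth expansion. \textit{Annals of Statistics} 6.

Bhattacharya, R. N., and R. Ranga Rao (1976). \textit{Normal Approximation and Asymptotic Expansions}. Wiley.

Bickel, P. J., D. M. Chibisov, and W. R. van Zwet (1981). On efficiency of first and second order. \textit{International Statistical Review} 49.

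Bravo, F. (2003). Second-order power comparisons for a class of nonparametric likelihood-based tests. \textit{Biometrika} 90.

Chen, S. X., and H. Cui (2007). On the second-order properties of empirical likelihood with moment restrictions. \textit{Journal of Econometrics} 141.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \textit{Annals of Statistics} 3.

Efron, B., and D. V. Hinkley (1978). Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. \textit{Biometrika} 65.

Hall, A. R., and A. Inoue (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. \textit{Journal of Econometrics} 114.

Hansen, B. E., and S. Lee (2021). Inference for iterated GMM under misspecification. \textit{Econometrica} 89.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \textit{Econometrica} 50.

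Hodges, J. L., and E. L. Lehmann (1970). Deficiency. \textit{Annals of Mathematical Statistics} 41.

Hwang, J., B. Kang, and S. Lee (2022). A doubly corrected robust variance estimator for linear GMM. \textit{Journal of Econometrics} 229. arXiv:1908.07821.

Kang, B. (2026). Efficient GMM and weighting matrix under misspecification. arXiv:2605.04961.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. \textit{Econometrica} 69.

Kumon, M., and S. Amari (1983). Geometrical theory of higher-order asymptotics of test, interval estimator and conditional inference. \textit{Proceedings of the Royal Society of London A} 387.

Lee, S. (2014). Asymptotic refinements of a misspecification-robust bootstrap for generalized method of moments estimators. \textit{Journal of Econometrics} 178.

Moreira, M. J., G. Ridder, and M. Sharifvaghefi (2026). Power bounds and efficiency loss for asymptotically optimal tests in IV regression. arXiv:2603.21004.

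Newey, W. K., and R. J. Smith (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \textit{Econometrica} 72.

Pfanzagl, J., and W. Wefelmeyer (1978). An asymptotically complete class of tests. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 45.

Rothenberg, T. J. (1988). Approximate power functions for some robust tests of regression coefficients. \textit{Econometrica} 56.

Skovgaard, I. M. (1981). Transformation of an Edgeworth expansion by a sequence of smooth functions. \textit{Scandinavian Journal of Statistics} 8.

Song, K. (2020). A uniform-in-$P$ Edgeworth expansion under weak Cram\'er conditions. \textit{Statistics} 54.

Windmeijer, F. (2005). A finite sample correction for the variance of linear efficient two-step GMM estimators. \textit{Journal of Econometrics} 126.

\endgroup
\end{document}
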